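# Constrained Reinforcement Learning Without a Horizon: An Unconstrained Learner and a Way Back Suffice

Claude

*Autonomous unpublished manuscript*

## Abstract

We study average-cost Constrained Markov Decision Processes (CMDPs) with $m$ constraints, learned along one trajectory whose length is not announced. We give a reduction that uses an arbitrary unconstrained learner as a black box. Suppose that the learner has expected regret $R(T)$ for each fixed weighted sum of the costs, and that $H$ bounds the bias span and the time needed to return to a state. Then the expected regret and the expected worst violation over **all time windows** are $\tilde O(\mathrm{poly}(m)(R(T)+H\sqrt T))$, for every $T$ at once. The model class is arbitrary, and Slater's condition is not needed. If the agent cannot return, the same reduction turns regret $T^\beta$ into $T^{1/(2-\beta)}$, and no algorithm can improve this exponent. In particular, there is a family of diameter two with rate $\sqrt T$ when the horizon is known and $T^{2/3}$ when it is not.

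## 1 Introduction

A reinforcement learning (RL) agent that controls a continuing system must usually minimize one cost while keeping others, such as delay or energy, within a budget. The standard model is the average-cost CMDP (Altman, 1999). Such a system has no final step. An agent that overspends for half of its life and saves during the other half is of little use, even if its total is correct.

Provodin et al. (2023) propose a posterior sampling algorithm for communicating CMDPs that does not take the horizon as input, and state a Bayesian bound of $\tilde O(HS\sqrt{AT})$. Their analysis has two ingredients: the unconstrained regret analysis of Ouyang et al. (2017), and a uniformly random policy that reaches every state in expected time $H$. This suggests a question that goes beyond tabular models. *Do an unconstrained regret bound and a hitting time bound always suffice for constrained learning without a horizon?*

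There are three obstacles.

- No single weighting of the costs need produce feasible behavior, so the weights must keep changing.
- An unconstrained guarantee holds for one fixed cost. Restarting a $\sqrt T$-regret learner every $B$ steps, with a gradient step on the weights, gives the bound $T/\sqrt B+\sqrt{BT}$, which is at best $T^{3/4}$.
- The doubling trick does not remove the horizon. A bound on the violation at the end of an epoch says nothing about its middle.

**Our main contribution** is a positive answer, for every model class and every learner (Theorem 1). The algorithm runs polylogarithmically many copies of the learner, and uses hitting times to bring each paused copy back to the state where it stopped. A copy with nearly optimal weights is cheap to run, but it can push the constraints the wrong way for a long time at little regret. A copy with distant weights steers reliably but is expensive. We keep copies at all scales, and each scale hands its failures to the next coarser one.

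We also show that the ability to return is essential. Without it, the worst-case rate is $T^{1/(2-\beta)}$ up to logarithms (Theorems 2 and 3).

Section 2 defines the problem. Section 3 gives the algorithm and the results, Section 4 the analysis, and Section 5 the lower bound. Section 6 discusses related work and Section 7 concludes.

## 2 Problem formulation

### 2.1 Constrained Markov Decision Processes

A CMDP has states $\mathcal S$, actions $\mathcal A$, transitions $p$, costs $c_0,\dots,c_m:\mathcal S\times\mathcal A\to[0,1]$ and thresholds $\tau\in[0,1]^m$, where $m\ge1$. The spaces may be infinite, in which case all functions and selections are assumed measurable. Put $d=m+1$.

Let $J^\pi(c)$ be the limit superior of the expected average of $c$ under a possibly history-dependent policy $\pi$. We assume that the problem is feasible and define
$$J^*=\inf\{J^\pi(c_0):\ J^\pi(c_i)\le\tau_i,\ i=1,\dots,m\}.$$
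For $\alpha\in[0,1]^d$, let $c_\alpha=\sum_{i=0}^m\alpha_ic_i$. This cost lies in $[0,d]$, so bounds stated for costs in $[0,1]$ apply after multiplication by $d$.

Throughout, $\|\cdot\|$ is the Euclidean norm and $O(\cdot)$ hides absolute constants.

### 2.2 The reinforcement learning problem

The agent observes the states and the costs it incurs. It knows $\tau$ but not $p$. Write $z_{t,i}=c_i(s_t,a_t)-\tau_i$. We measure
$$\mathrm{Reg}(T)=\sum_{t=1}^T\big(c_0(s_t,a_t)-J^*\big),\qquad \mathrm{Vio}(T)=\max_{1\le i\le m}\ \max_{I\subseteq[1,T]}\ \sum_{t\in I}z_{t,i},$$
where $I$ ranges over all intervals, including the empty one. Thus $\mathrm{Vio}(T)$ dominates the usual cumulative violation at every time up to $T$.

Provodin et al. (2023) place a positive part around each single step. Taken literally, that criterion cannot be sublinear. With one state, two actions of costs $(0,1)$ and $(1,0)$, and $\tau=1/2$, their two regrets sum to $T/2$ for every agent.

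### 2.3 Assumptions

**Assumption 1 (bounded span).** There is a known $H\ge1$ such that, for each $\alpha\in[0,1]^d$, some $g(\alpha)\in\mathbb R$ and $v_\alpha:\mathcal S\to[0,H]$ satisfy
$$g(\alpha)+v_\alpha(s)=\min_a\{c_\alpha(s,a)+pv_\alpha(s,a)\}.$$

Here $pv(s,a)$ is the expectation of $v$ at the next state. The number $g(\alpha)$ is the optimal average of $c_\alpha$, and
$$\Delta_\alpha(s,a)=c_\alpha(s,a)+pv_\alpha(s,a)-v_\alpha(s)-g(\alpha)\ge0$$
is the *gap*. In a finite MDP of diameter $D$, the span of $v_\alpha$ is at most $dD$ (Bartlett and Tewari, 2009).

**Assumption 2 (an unconstrained learner).** For each $\alpha\in[0,1]^d$ and each $K$, we have an algorithm $\mathcal L(\alpha,K)$ such that, from every initial state,
$$\mathbb E\sum_{t=1}^K\big(c_\alpha(s_t,a_t)-g(\alpha)\big)\le R(K).$$
The function $R\ge0$ is known and nondecreasing.

**Assumption 3 (a way back).** One of the following holds.

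(a) The agent has a procedure that reaches any requested state, from any state, in expected time at most $H$.

(b) A known state $s_\circ$ is reached under every policy, from every state, in expected time at most $H$.

Under the hitting time assumption of Provodin et al. (2023), the uniform policy gives (a), and Assumption 1 holds after multiplying their $H$ by $d$. Case (b) covers episodic problems with arbitrary state spaces.

## 3 The cascade algorithm

Time is divided into epochs of lengths $K=1,2,4,\dots$. Within an epoch we call a procedure $\mathrm{Balance}(\kappa)$, where $\kappa\in(0,1]$ is the weight of the main cost. It runs for at most $n=K/B$ blocks of $B$ steps. We first describe its components.

**Copies.** Each block is assigned to a *copy*, which has a fixed weight $\alpha$. There are two modes.

- *Resuming mode*, under Assumption 3. Let $B$ be the least power of two with $B\ge\sqrt K$. A copy is one instance of $\mathcal L(\alpha,K)$ and sees only its own steps. In case (a), a block begins by returning to the state where the copy was paused. In case (b), it begins by letting the instance that is in mid-cycle continue to $s_\circ$, with arbitrary actions if there is none. These *transit* steps count toward the block. Put $\rho_0=R(K)+H+(d+1)nH$.
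- *Restarting mode*, for $R(K)=C_0K^\beta$ with $0\le\beta<1$. Let $B$ be the least power of two with $B\ge K^{1/(2-\beta)}$. A copy starts a new instance of $\mathcal L(\alpha,B)$ in each of its blocks. Put $\rho_0=n(R(B)+H)$.

In both modes the remaining parameters are
$$\rho=\rho_0+B+nH+H\sqrt{dK\log(2K)}+2d,\qquad \ell=\log(4dK),$$
$$\delta=\frac1{2d^{3/2}},\qquad r=\frac{\delta^2}8,\qquad\theta_0=28d^3B,\qquad\theta_1=8d^2\theta_0 .$$

**Bookkeeping.** At step $t$ the algorithm books a vector $y_t=(y_{t,0},\dots,y_{t,m})\in[-1,1]^d$ and the charge
$$x_t=\kappa c_0(s_t,a_t)+\sum_{i=1}^m(z_{t,i}-y_{t,i})_+ .$$
For $w=(w_0,\dots,w_m)\in\mathbb R^d$, let $\lambda(w)$ be $(w_1,\dots,w_m)$ clipped to $[0,1]^m$. A *copy at $w$* has weight $\alpha(w)=(\kappa,\lambda(w))$. Throughout its blocks we book
$$y_{t,0}=\begin{cases}1&w_0<0\\-1&w_0\ge0,\end{cases}\qquad y_{t,i}=\begin{cases}1&w_i<0\\ z_{t,i}&0\le w_i\le1\\-1&w_i>1.\end{cases}$$
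This choice minimizes $x_t+\langle w,y_t\rangle$. The optimal average of that quantity is therefore $-f(w)$, where
$$f(w)=-g(\alpha(w))+\langle\lambda(w),\tau\rangle+\|w-(0,\lambda(w))\|_1. \tag{1}$$
The function $f$ is unknown. Coordinate $0$ is artificial: the width of a sublevel set of $f$ in that direction reveals how far its threshold is above $\min f$.

**Search.** The search keeps a threshold $\nu$ and a polytope $\mathcal P$ that should contain $L_\nu=\{f\le\nu\}$. Initially $\nu=1$ and $\mathcal P=[-3,3]^d$.

Each *round* computes the ellipsoid of largest volume in $\mathcal P$. Write it as $E(1)$, where $E(a)=\{o+Gu:\|u\|\le a\}$ and $G$ is symmetric positive definite. By John's theorem (John, 1948; Ball, 1992), there are at most $d(d+3)/2$ unit vectors $u_j$ and weights $\omega_j>0$ such that the *contact points* $o+Gu_j$ lie on the boundary of $\mathcal P$ and
$$\sum_j\omega_ju_j=0,\qquad\sum_j\omega_ju_ju_j^\top=I. \tag{2}$$
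The round has the following *test points*:

- $o+G\big((1-\delta^2)u_j\pm\delta b\big)$, for each $j$ and each $b$ in an orthonormal basis of $u_j^\perp$;
- $o\pm\frac12Gb$, for each $b$ in an orthonormal eigenbasis of $G$ and for $b=Ge_0/\|Ge_0\|$.

They all lie in $E(1-2r)$, because $1-\delta^2+\delta^4\le(1-\delta^2/4)^2$.

Each test point $w$ is *probed* $1+2\log_2K$ times. A probe runs a new copy at $w$, block by block, until $\|GY\|\ge3\rho/r$. Here $X$, $Y$ and $k$ denote its total charge, total booked vector and number of steps. The probe *passes* if $E(1-r)$ is contained in
$$\mathcal H=\{w':X+\langle w',Y\rangle+k\nu\ge-\rho\}.$$
Otherwise we *cut*, replacing $\mathcal P$ by $\mathcal P\cap\mathcal H$, and begin a new round.

If all probes of a round pass, the round becomes the next *level* $l=1,2,\dots$. The level stores $\nu_l,o_l,G_l$ and the $u_{l,j}$. It owns one copy at each contact point and a queue $Q_l\in\mathbb R^d$, initially zero. Then:

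- If $\|Ge_0\|>1/K$, we lower $\nu$ by $\|Ge_0\|/4$ and begin a new round.
- Otherwise the search ends, and all later search blocks go to one final copy at $o_l$.

If $\mathcal P$ ever has empty interior, the procedure acts arbitrarily from then on.

**Algorithm description.** Algorithm 1 interleaves the search with blocks that drain the queues. The extra queue $Q_0$, initially zero, is a sink and is never drained. Let $\Psi=Cd^{21}\ell^2\rho$, where $C\ge1$ is the absolute constant of Proposition 5.

> **Algorithm 1: Cascade**
>
> **Outer loop.** Start each epoch with $\mathrm{Balance}(1)$. As soon as an interval $I$ within the current call has $\sum_{t\in I}z_{t,i}\ge4\Psi$ for some $i$, halve $\kappa$ and start a new call.
>
> **$\mathrm{Balance}(\kappa)$.** In each block, with $Y$ the sum of the vectors booked in that block:
>
> 1. *Repair block.* If $\|Q_l\|>\theta_0$ for some $l\ge1$, take the smallest such $l$.
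>    - Run the copy of level $l$ whose index $j$ maximizes $\langle u_{l,j},Q_l\rangle$, and add $Y$ to $Q_l$.
>    - Clip the coordinates of $Q_l$, in the eigenbasis of $G_l$, to $[-\theta_1,\theta_1]$.
>    - Add the removed vector to $Q_{l-1}$.
> 2. *Search block.* Otherwise, advance the search by one block. Add $Y$ to the queue of the newest level that existed at the start of the block, or to $Q_0$ if there was none.

**Main results.**

**Theorem 1.** *Under Assumptions 1–3, Cascade in resuming mode satisfies, for every $T\ge1$,*
$$\max\{\mathbb E\,\mathrm{Reg}(T),\ \mathbb E\,\mathrm{Vio}(T)\}=O\Big(d^{22}\log^5(4dT)\,\big(R(T)+H\sqrt T\big)\Big).$$

**Theorem 2.** *Under Assumptions 1 and 2 alone, with $R(K)=C_0K^\beta$, Cascade in restarting mode satisfies, for every $T\ge1$,*
$$\max\{\mathbb E\,\mathrm{Reg}(T),\ \mathbb E\,\mathrm{Vio}(T)\}=O\Big(d^{22}\log^5(4dT)\,(C_0+H)\,T^{1/(2-\beta)}\Big).$$

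**Theorem 3.** *For each $\beta\in[0,1)$ there is a family of finite CMDPs with four states, diameter two, known costs, one constraint and Slater margin $1/2$, with the following properties. Write $Z_t=\sum_{u\le t}z_{u,1}$.*

1. *Assumptions 1 and 2 hold with $H=2$ and $R(K)=2+K^\beta$.*
2. *An agent that is told $T$ can ensure $\mathbb E\,\mathrm{Reg}(T)\le1+T^\beta$ and $Z_T\le1$.*
3. *For every agent and every $T\ge256$, some member of the family and some $t\le T$ have*
$$\max\{\mathbb E\,\mathrm{Reg}(t),\ \mathbb E(Z_t)_+\}\ge T^{1/(2-\beta)}/2048 .$$

**Remark 1.** Fix $m$, and consider the setting of Provodin et al. (2023) with $S$ states and $A$ actions. Using UCRL2 (Jaksch et al., 2010) as the learner gives their order $\tilde O(HS\sqrt{AT})$, now in the worst case, on every window and without Slater's condition. The posterior sampling algorithm of Agrawal and Jia (2023) gives the same leading term. The model-free learner of Zhang and Xie (2023) gives a model-free algorithm with bound $\tilde O(HS^5A^2\sqrt T)$.

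**Remark 2.** A learner can supply its own way back. Suppose that the diameter is $D$, that the learner also accepts the costs $\mathbf 1\{s\ne s'\}$, and that $R(K_0)\le K_0/(2D+2)$ for some $K_0$. The state $s'$ can be visited with frequency at least $1/(D+1)$. A run of length $K_0$ thus visits it with probability at least $1/(2D+2)$, and repeated runs reach it in expected time at most $(2D+2)K_0$. Hence Theorem 1 covers every class of bounded diameter in which all cost functions are learnable at a common sublinear rate.

## 4 Theoretical analysis

Until Section 4.2, we fix one call of $\mathrm{Balance}(\kappa)$ from an arbitrary state and let it run for all $K$ steps.

The function $-f$ is a limit of infima of affine functions with slopes in $[-1,1]^d$. So $f$ is convex and $1$-Lipschitz for $\|\cdot\|_1$. By (1), it has a minimizer $w^*\in\{0\}\times[0,1]^m$. Comparison with feasible policies gives $g(\kappa,\lambda)\le\kappa J^*+\langle\lambda,\tau\rangle$. Since also $f(0)\le0$, the value $f^*=f(w^*)$ satisfies
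$$-1\le-\kappa J^*\le f^*\le0,\qquad f(w)\ge f^*+\|w-(0,\lambda(w))\|_1. \tag{3}$$

Write $\varepsilon_\nu=\nu-f^*$, $v_w=v_{\alpha(w)}$ and $p_tv=pv(s_t,a_t)$. For every $w$ and every step,
$$x_t+\langle w,y_t\rangle+f(w)=\Delta_t(w)+v_w(s_t)-p_tv_w, \tag{4}$$
where $\Delta_t(w)\ge\Delta_{\alpha(w)}(s_t,a_t)\ge0$. The first of these inequalities is an equality in the blocks of a copy at $w$. Summed over an interval, the last two terms of (4) give a martingale plus a boundary term in $[-H,H]$.

**Lemma 1 (Pausing lemma).** *Given the history at its first use, a copy at $w$ satisfies $\mathbb E\sum_t\Delta_t(w)\le\rho_0$, where the sum is over all steps of its blocks.*

We say that an *error* occurs when a cut removes a point of $L_\nu$, or when a test point outside $L_\nu$ passes all its probes. For a fixed CMDP, the first error is a stopping time.

**Lemma 2 (Search lemma).** *An error occurs with probability at most $1/K$. Until the first error, the following hold for all $y\in\mathbb R^d$.*

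1. *In each round $L_\nu\subseteq\mathcal P\subseteq E(d)$. Moreover, $|\langle w-w',y\rangle|\le2d\|Gy\|$ for $w,w'\in\mathcal P$, and $\varepsilon_\nu\|y\|_\infty\le d\|Gy\|$.*
2. *The test points of level $l$ satisfy $f\le\nu_l$, and its contact points satisfy $f\ge\nu_l$.*
3. *In each round during which $l$ is the newest level, $\varepsilon_\nu\ge\varepsilon_{\nu_l}/2$, and $|\langle w-w',y\rangle|\le4d\|Gy\|$ for $w,w'\in L_{\nu_l}$. In particular, $\|G_ly\|\le4d^{3/2}\|G_{l+1}y\|$.*
4. *There are $O(d\ell)$ levels and $O(d^{12}\ell^2)$ copies.*

Both lemmas are proved in Appendix A.

Now consider a single block, with total charge $X$ and total booked vector $Y$. Let $\mathbb E'$ be the expectation given the history at its start, and put $\bar X=\mathbb E'X$ and $\bar Y=\mathbb E'Y$. Define
$$\Gamma(w)=\bar X+\langle w,\bar Y\rangle+Bf(w)+2H .$$
By (4),
$$\mathbb E'\sum_t\Delta_t(w)+H\ \le\ \Gamma(w)\ \le\ \mathbb E'\sum_t\Delta_t(w)+3H. \tag{5}$$
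With Lemma 1, the expected sum of $\Gamma(w)$ over the blocks of a copy at $w$ is therefore at most $3\rho$.

A black box may behave erratically within a block. The next lemma shows that $Y$ still cannot fluctuate much along a direction in which $f$ is flat, unless the block has large regret. The factor $\|h\|_1$ is what makes it useful at every scale.

**Lemma 3 (Fluctuation lemma).** *For any behavior during the block, and any $w$ and $w'=w+h$ determined at its start,*
$$\mathbb E'\langle h,Y\rangle^2\le7B\|h\|_1\big(\Gamma(w)+\Gamma(w')+B|f(w')-f(w)|\big).$$

*Proof.* Let $F$ be the expression in parentheses, $b=B\|h\|_1$ and $D=\langle h,Y\rangle$. Then $|D|\le b$ and $F\ge2H$, so we may assume $b\ge H$.

Let $\phi=v_{w'}-v_w$, so that $|\phi|\le H$. Subtracting two instances of (4) gives
$$\phi(s_t)-p_t\phi=\langle h,y_t\rangle+f(w')-f(w)-\Delta_t(w')+\Delta_t(w). \tag{6}$$
Let $M=\sum_t(\phi(s_{t+1})-p_t\phi)$. Summing (6) gives $|D|\le|M|+U$, where
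$$U=2H+\sum_t\big(\Delta_t(w)+\Delta_t(w')\big)+B|f(w')-f(w)|.$$
By (5), $\mathbb E'U\le F$. Telescoping $\phi^2$ and using (6) again,
$$\mathbb E'M^2=\mathbb E'\sum_t\big(\phi(s_{t+1})^2-(p_t\phi)^2\big)\le H^2+2H\,\mathbb E'\sum_t|\phi(s_t)-p_t\phi|\le H^2+2H(2b+F)\le5bF .$$
Finally, $D^2\le|D||M|+bU$ implies $D^2\le M^2+2bU$. ∎

For a level with data $(\nu,o,G)$, define
$$\Lambda(w)=\Gamma(w)+B(\nu-f(w))=\bar X+\langle w,\bar Y\rangle+B\nu+2H .$$
This function is affine, and it is nonnegative on $L_\nu$. We call $\Lambda=\Lambda(o)$ the *load* of the block at that level.

**Lemma 4 (Steering lemma).** *Before the first error, every block and every existing level satisfy*
$$\|G\bar Y\|\le2\sqrt d\,\Lambda,\qquad\mathbb E'[Y^\top GY]\le14d^{3/2}B\Lambda,\qquad\Gamma(w^*)\le3d^{3/2}\Lambda. \tag{7}$$
*If the block repairs this level, with queue $Q$ and contact point $w=o+Gu_j$, then*
$$\langle Q,G\bar Y\rangle\le-\|Q\|\Big(\frac\Lambda{2d}-3d^2\,\Gamma(w)\Big). \tag{8}$$

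*Proof.* Let $(\sigma,b)$ be an eigenpair of $G$. The test points $w^\pm=o\pm\sigma b/2$ lie in $L_\nu$, so $\Lambda(w^\pm)\ge0$. This says $\sigma|\langle b,\bar Y\rangle|\le2\Lambda$, which gives the first bound and shows $\Lambda\ge0$.

Next,
$$\Gamma(w^+)+\Gamma(w^-)+B|f(w^+)-f(w^-)|\le\Lambda(w^+)+\Lambda(w^-)=2\Lambda .$$
Lemma 3 with $h=\sigma b$ yields $\sigma\,\mathbb E'\langle b,Y\rangle^2\le14\sqrt d\,B\Lambda$. Summing over the eigenbasis gives the second bound. For the third, $w^*\in E(d)$, so $\Gamma(w^*)\le\Lambda(w^*)\le\Lambda+d\|G\bar Y\|$.

To prove (8), put $\mu=-G\bar Y$ and $\gamma=\Gamma(w)$. Then $\Lambda(o+Gu)=\Lambda-\langle u,\mu\rangle$. Since $f(w)\ge\nu$, we have $\Lambda(w)\le\gamma$, that is,
$$\langle u_j,\mu\rangle\ge\Lambda-\gamma .$$
Nonnegativity at the test points around $w$ gives, for each basis vector $b\perp u_j$,
$$\delta|\langle b,\mu\rangle|\le\Lambda-(1-\delta^2)\langle u_j,\mu\rangle\le\delta^2\Lambda+\gamma .$$
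The choice of $j$ ensures $\langle u_j,Q\rangle\ge\|Q\|/d$, by (11) in the appendix. Hence
$$\frac{\langle Q,\mu\rangle}{\|Q\|}\ge\frac\Lambda d-\gamma-\sqrt d\Big(\delta\Lambda+\frac\gamma\delta\Big)\ge\frac\Lambda{2d}-3d^2\gamma.\qquad∎$$

### 4.1 One call of Balance

Define
$$\Phi=\max_{I\subseteq[1,K]}\Big\{\kappa\sum_{t\in I}\big(c_0(s_t,a_t)-J^*\big)+\max_i\Big(\sum_{t\in I}z_{t,i}\Big)_+\Big\}.$$

**Proposition 5.** *There is an absolute constant $C$ such that $\mathbb E\Phi\le Cd^{21}\ell^2\rho=\Psi$.*

*Proof.* Since $\Phi\le2K$, the event of an error contributes at most $2$. We therefore stop all sums at the first error.

Let $W$ be the sum of the norms of all vectors added to the sink so far, and set
$$V=BW+\tfrac12\sum_{l\ge1}Q_l^\top G_lQ_l .$$

**Size of the queues.** Outside its own repair blocks, a queue $Q_l$ with $l\ge1$ receives a vector only when $\|Q_l\|\le\theta_0$. That vector has norm at most $\sqrt dB\le\theta_0$. Indeed, it is either a block total or the part clipped from a queue that was inside its box before the block. By induction, at every block boundary each such queue is inside its box, and $\|Q_l\|\le\sqrt d\,\theta_1$.

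**Passing a vector down does not increase $V$.** Clipping a vector $e$ from $Q_l$ lowers the $l$-th term by at least $\theta_1\|G_le\|$.

- If $l\ge2$, the receiving term rises by at most $2\theta_0\|G_{l-1}e\|\le8d^{3/2}\theta_0\|G_le\|$, by Lemma 2(3).
- If $l=1$, then $\varepsilon_{\nu_1}\ge1$, and $BW$ rises by $B\|e\|\le Bd^{3/2}\|G_1e\|$, by Lemma 2(1).

In both cases the rise is at most $\theta_1\|G_le\|$.

For each block, define
$$\mathcal D=\mathbb E'[V_{\rm after}-V_{\rm before}]/B+\Gamma(w^*).$$
We claim that the expected sum of $\mathcal D$ over the blocks of any one copy is $O(d^8\rho)$.

**Repair blocks.** Let the copy be at $w$. We have $\theta_0<\|Q_l\|\le\sqrt d\,\theta_1$, so Lemma 4 gives
$$\mathcal D\le\big(-14d^2+7d^{3/2}+3d^{3/2}\big)\Lambda+\frac{3d^{5/2}\theta_1}B\,\Gamma(w)\le672\,d^8\,\Gamma(w).$$
The expected sum of $\Gamma(w)$ is at most $3\rho$, which proves the claim for this copy.

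**Search blocks before the first level.** Since $\|G\|\le3\sqrt d$, the running totals of any probe satisfy
$$\|GY\|\le3\rho/r+3dB\le99d^3\rho,\qquad\varepsilon_\nu k=\varepsilon_\nu|Y_0|\le d\|GY\|. \tag{9}$$
Before the first level we have $\varepsilon_\nu\ge1$, so a probe lasts $O(d^4\rho)$ steps. Each of its blocks has $\mathcal D\le4dB+2H$, and the claim follows.

**Later search blocks.** Let $l$ be the newest level and $\Lambda$ the load there. Since $\|Q_l\|\le\theta_0$, (7) gives $\mathcal D\le66d^4\Lambda$.

For a probe at $w$ with totals $Y$ and $k$, the tower property gives
$$\mathbb E\sum\Lambda=\mathbb E\sum\Gamma(w)+\mathbb E\big[\langle o_l-w^*,Y\rangle+\langle w^*-w,Y\rangle+k(\nu_l-f(w))\big].$$
Both $o_l$ and $w^*$ lie in $L_{\nu_l}$, and $\nu_l-f(w)\le\varepsilon_{\nu_l}\le2\varepsilon_\nu$. By Lemma 2 and (9), the three terms in brackets are at most $4d\|GY\|$, $2d\|GY\|$ and $2d\|GY\|$. Hence $\mathbb E\sum\Lambda=O(d^4\rho)$.

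For the final copy at $o_l$, we have $\varepsilon_{\nu_l}\le d\|G_le_0\|\le d/K$, so $\mathbb E\sum\Lambda\le3\rho+d$. This completes the proof of the claim.

**From the drift to windows.** Sum the claim over the $O(d^{12}\ell^2)$ copies. Since $V$ starts at zero and $V\ge BW$, (5) gives
$$\mathbb E\Big[W+\sum_t\Delta_t(w^*)\Big]=O(d^{20}\ell^2\rho). \tag{10}$$
At block boundaries, the queues sum to the total booked vector. So every interval $I$ satisfies
$$\Big\|\sum_{t\in I}y_t\Big\|\le2W+O(d^7\ell B).$$
By the definition of $x_t$ and by (3), the expression maximized in $\Phi$ is at most
$$\sum_{t\in I}\big(x_t+\langle w^*,y_t\rangle+f^*\big)+(\sqrt d+1)\Big\|\sum_{t\in I}y_t\Big\| .$$
By (4), the first sum is at most $\sum_t\Delta_t(w^*)+H+2\max_t|M_t|$, where $M_t=\sum_{u\le t}(v_{w^*}(s_{u+1})-p_uv_{w^*})$. Doob's inequality gives $\mathbb E\max_t|M_t|\le2H\sqrt K$. The proposition now follows from (10). ∎

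### 4.2 Proof of Theorems 1 and 2

Proposition 5 bounds the regret of a call only by $\Psi/\kappa$, and without Slater's condition $\kappa$ may become very small. However, a call that ends with a large violation has earned negative regret, and this pays for the next call.

**Bounding the regret of the main cost.** Fix an epoch and a time $t$ in it. Call $k=0,1,\dots$ has $\kappa=2^{-k}$. Let $\mathcal E_k$ be the event that calls $0,\dots,k-1$ have all been ended by the violation rule by time $t$, and let $P_k=\Pr(\mathcal E_k)$. Let $\mathrm{Reg}_k$ be the regret of call $k$ up to time $t$. Let $\Phi_k$ be the value of $\Phi$ had that call continued for $K$ steps.

If the rule ends call $k$, the violating interval is a suffix of the call. Apply the definition of $\Phi_k$ to that suffix and to the interval preceding it. If the call has not ended, apply it to the whole call. In either case,
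$$2^{-k}\mathrm{Reg}_k+4\Psi\,\mathbf 1_{\mathcal E_{k+1}}\le2\Phi_k\mathbf 1_{\mathcal E_k}.$$
Proposition 5, applied conditionally at the start of the call, gives
$$\mathbb E\,\mathrm{Reg}_k\le2\Psi\big(2^kP_k-2^{k+1}P_{k+1}\big).$$
These bounds telescope. The expected regret within the epoch, up to time $t$, is thus at most $2\Psi$.

**Bounding the violation of the auxiliary costs.** If $2^k\ge K$, then $2^{-k}\mathrm{Reg}_k\ge-\mathbf 1_{\mathcal E_k}$. The same inequality then gives $4\Psi P_{k+1}\le(2\Psi+1)P_k$, so $P_{k+1}\le\frac34P_k$. The expected number of calls is therefore at most $\log_2K+4$. Each call contributes at most $4\Psi+1$ to the violation of any interval.

**Summing over epochs.** At most $1+\log_2T$ epochs meet $[1,T]$, and each has $K\le T$. In resuming mode,
$$\rho=O\big(R(K)+dH\sqrt{K\ell}\big).$$
In restarting mode, $nR(B)=C_0KB^{\beta-1}\le C_0K^{1/(2-\beta)}$ and $n\le\sqrt K$, so
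$$\rho=O\big(d\sqrt\ell\,(C_0+H)K^{1/(2-\beta)}\big).$$
Substituting into $\Psi$ proves both theorems. ∎

## 5 Lower bound

We now prove Theorem 3.

**The family.** A member is specified by a public integer $q\ge2$ and a secret key in $\{1,\dots,8q^2\}$. A state consists of a sign ($+$ or $-$) and a status (clean or dirty). An action names the next sign and guesses the key. The next status is determined as follows.

- A correct guess makes it clean.
- With a wrong guess, changing the sign makes it dirty.
- With a wrong guess and the same sign, a clean state stays clean. A dirty state becomes clean if an independent coin of bias $1/q$, tossed at every step, succeeds.

With $\eta=q^{\beta-1}/2$, set
$$c_1=\mathbf 1\{+\},\qquad c_0=\tfrac12\mathbf 1\{-\}+\eta\,\mathbf 1\{\text{dirty}\},\qquad\tau=\tfrac12 .$$
The diameter is two, holding the sign $-$ gives Slater margin $1/2$, and $J^*=1/4$. If $N_t$ counts the dirty steps up to time $t$, then
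$$\mathrm{Reg}(t)=-Z_t/2+\eta N_t .$$

**Parts 1 and 2.** Assumption 1 holds with $g(\alpha)=\min\{\alpha_0/2,\alpha_1\}$ and $v_\alpha(s)=c_\alpha(s)-g(\alpha)$. A learner that holds the cheaper sign has expected regret at most $2+\eta\min\{K,q\}\le2+K^\beta$.

An agent that knows $T$ requests $+$ for $\lfloor T/2\rfloor$ steps and $-$ afterwards. Then $|Z_T|\le1$ and $\mathbb EN_T\le1+2\min\{T,q\}$, so $\mathbb E\,\mathrm{Reg}(T)\le1+T^\beta$.

**Part 3.** Take $q=\lceil T^{1/(2-\beta)}\rceil$, so that $16\le q\le T\le q^2$, and draw the key uniformly. Let $a$ be the largest value of $\mathbb E\,\mathrm{Reg}(t)$ or $\mathbb E(Z_t)_+$ over $t\le T$. The regret identity gives $\mathbb EZ_t\ge-2a$. Hence
$$\mathbb E|Z_t|\le4a,\qquad\eta\,\mathbb EN_T\le3a/2 .$$

Let $b=\lfloor q/16\rfloor\ge q/32$. If $a\ge b/64$, we are done. Otherwise, divide time into windows of length $b$. For two consecutive windows within $[1,T]$, consider three events.

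- The sign is constant on the first window. Then $Z$ changes by $b/2$ across it, so this has probability at most $16a/b\le1/4$.
- The key is guessed by time $T$. Until the first correct guess, the trajectory can be coupled with one in which every guess is wrong. So this has probability at most $T/(8q^2)\le1/8$.
- A coin succeeds during the two windows. This has probability at most $2b/q\le1/8$.

If none of these occurs, the whole second window is dirty. Therefore $\mathbb EN_T\ge(T-2b)/2\ge T/4$, and
$$a\ge\eta T/6\ge T^{1/(2-\beta)}/24 .$$
In both cases the bound holds on average over keys, and hence for some key. ∎

## 6 Related work

The closest works give algorithms for particular classes of average-cost CMDPs (Table 1). Besides Provodin et al. (2023, 2024), these include Chen et al. (2022) and Yu, Bae and Lee (2026). The latter obtain an efficient tabular $\tilde O(\sqrt T)$ bound, given the horizon and a Slater margin. Yu, Baek and Lee (2026) obtain $\tilde O(T^{2/3})$ efficiently for linear CMDPs.

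These bounds are stated for the total over $[1,T]$. The last three papers allow weakly communicating models, which need not satisfy Assumption 3, so Theorem 1 does not subsume them.

| Work | Model class | Rate in $T$ | Takes $T$ as input |
|---|---|---|---|
| Chen et al. (2022) | tabular, weakly communicating | $T^{2/3}$, or $\sqrt T$ inefficiently | yes |
| Provodin et al. (2023, 2024) | tabular, communicating | $\sqrt T$, Bayesian | no |
| Yu, Bae and Lee (2026) | tabular, weakly communicating | $\sqrt T$ | yes |
| Theorem 1 | any bounded-span class with a way back | $R(T)+\sqrt T$, violation on all windows | no |
| Theorems 2 and 3 | any bounded-span class with $R(T)=O(T^\beta)$ | $T^{1/(2-\beta)}$, tight in the worst case | no |

*Table 1: Average-cost constrained RL, ignoring logarithms and model parameters.*

Cheung (2019) shows that communicating MDPs with vector outcomes require nonstationary behavior, and combines UCRL2 with lazily updated weights. Calvo-Fullana et al. (2021) explain why fixed weights can fail. The reductions of Miryoosefi et al. (2019) and Zahavy et al. (2021) call a best-response oracle for a sequence of weights, or use a learner that handles changing rewards. Miryoosefi and Jin (2022) reduce constrained RL to reward-free exploration for sample complexity. Our learner handles only one fixed cost, and every step it takes counts toward every window containing that step.

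Several ingredients are borrowed. The search adapts the method of inscribed ellipsoids (Tarasov et al., 1988); cutting planes with regret accounting appear in Agarwal et al. (2011). Steering by quadratic drift follows Blackwell (1956) and the virtual queue method (Neely, 2010). Telescoping a squared value function is the familiar total-variance argument, applied in Lemma 3 to a difference of two bias functions. The use of the uniform policy's hitting time comes from Provodin et al. (2023).

## 7 Conclusion

When the agent can return to earlier states, any unconstrained regret bound of order at least $\sqrt T$ carries over to constrained RL, with no horizon and with violation controlled on every window. When it cannot return, not knowing the horizon can cost a power of $T$, and Theorems 2 and 3 determine that power.

The result concerns rates and is not a practical proposal. The polynomial in $m$ is large and unoptimized, the guarantees are in expectation, and bounds on $R$ and $H$ must be known. We also treat the convex programs for the ellipsoids as solved exactly. The optimal dependence on $m$ for all-window guarantees is left open.

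## Appendix A. Omitted details for Section 4

### A.1 Proof of the Pausing lemma (Lemma 1)

Over any run of bounded length that ends at a stopping time, the expected sum of the gaps $\Delta_\alpha$ is at most the expected regret for $c_\alpha$ plus $H$. Applying this to each block settles the restarting mode.

In resuming mode, each step of an instance starts in the state where its previous step ended. Its next state is drawn from $p$, whatever happened during the pause. Its steps therefore form an initial segment of a trajectory with the law of an uninterrupted run, which we complete to $K$ steps with fresh randomness. Gaps are nonnegative, so these steps contribute at most $R(K)+H$.

Transit lasts at most $H$ steps per block in expectation, and each step has regret at most $d$. It contributes at most $(d+1)H$ in each of at most $n$ blocks. ∎

### A.2 Proof of the Search lemma (Lemma 2)

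**False cuts.** At most $K$ copies are used; number them by first use. Fix one, and fix $\alpha=(\kappa,\lambda)$. The sum of $c_\alpha-g(\alpha)$ over its blocks is at least $M-nH$. Here $M$ is a martingale with at most $K$ increments, each in a predictable interval of length $H$.

Apply the Azuma–Hoeffding inequality to every copy and every $\lambda$ on the grid of spacing $1/K$ in $[0,1]^m$. There are at most $K(K+1)^m$ such pairs. With probability at least $1-1/(2K)$, they all satisfy
$$M\ge-H\sqrt{dK\log(2K)}.$$
Rounding $\lambda$ to the grid changes the sum by at most $2d$. On this event, (4) shows that every completed probe has $X+\langle w',Y\rangle+kf(w')\ge-\rho$ for all $w'$. Hence $L_\nu\subseteq\mathcal H$.

**False passes.** Suppose that a probe at $w$ passes although $f(w)>\nu$. The point $w-rG(GY)/\|GY\|$ lies in $E(1-r)\subseteq\mathcal H$. Thus
$$X+\langle w,Y\rangle+kf(w)\ge r\|GY\|-\rho\ge2\rho .$$
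By (4) and Lemma 1, given the history at the start of the probe, the positive part of the left side has expectation at most $\rho_0+nH+H\sqrt K\le\rho$. By Markov's inequality, the probe passes with conditional probability at most $1/2$.

All probes of this point therefore pass with probability at most $1/(2K^2)$. At most $K$ test points are started, so the total probability of an error is at most $1/K$.

**Part 1.** Taking the trace in (2) gives $\sum_j\omega_j=d$. For a vector $u$, put $a=\max_j\langle u_j,u\rangle$. Then
$$0\le\sum_j\omega_j\big(a-\langle u_j,u\rangle\big)\big(\|u\|+\langle u_j,u\rangle\big)=da\|u\|-\|u\|^2 .$$
Hence
$$\max_j\langle u_j,u\rangle\ge\|u\|/d. \tag{11}$$
The tangent plane at a contact point supports $\mathcal P$. So every $o+Gu\in\mathcal P$ has $\langle u_j,u\rangle\le1$ for all $j$, and (11) gives $\mathcal P\subseteq E(d)$. This proves the first inequality.

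The inclusion $L_\nu\subseteq\mathcal P$ holds initially by (3). It is preserved by correct cuts and by lowering $\nu$. By the Lipschitz property, $w^*\pm\varepsilon_\nu e_i\in L_\nu$, which gives the second inequality. Here $\varepsilon_\nu>0$, by induction using (12) below.

**Part 2.** The statement about test points is the absence of false passes. The open set $\{f<\nu\}$ is contained in $\mathcal P$, so it contains no boundary point of $\mathcal P$.

**Part 3.** When a level is created, the two test points with $b=Ge_0/\|Ge_0\|$ have zeroth coordinates that differ by $\|Ge_0\|$. Both lie in $L_\nu$, so (3) gives $\|Ge_0\|\le2\varepsilon_\nu$. Part 1 gives $\varepsilon_\nu\le d\|Ge_0\|$. The new threshold $\nu'$ therefore satisfies
$$\tfrac12\varepsilon_\nu\le\varepsilon_{\nu'}\le\Big(1-\frac1{4d}\Big)\varepsilon_\nu. \tag{12}$$
By convexity, $(w+w^*)/2\in L_{\nu'}$ whenever $w\in L_\nu$. Part 1 then gives the bound with constant $4d$. Applying it to the pairs $o_l\pm G_lb/2$, over an eigenbasis of $G_l$, yields $\|G_ly\|\le4d^{3/2}\|G_{l+1}y\|$.

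**Part 4.** Initially $\varepsilon_\nu\le2$. The threshold is lowered only when $\|Ge_0\|>1/K$, so $\varepsilon_\nu\ge1/(4K)$ throughout. By (12), there are $O(d\ell)$ levels.

The polytope always contains a Euclidean ball of radius $1/(4K\sqrt d)$. Hence $\log\det G$, which starts at $d\log3$ and never increases, falls by $O(d\ell)$ in total.

We show that each cut lowers it by at least $\zeta^2/4$, where $\zeta=r/(d+1)$. Use coordinates in which the old ellipsoid is the unit ball. Let the new ellipsoid have center $o'$ and a symmetric positive definite matrix $G'$ with eigenvalues $\sigma_i$. It lies in the old polytope, so
$$\langle u_j,o'\rangle+\|G'u_j\|\le1\quad\text{for all }j. \tag{13}$$
Summing with the weights $\omega_j$ and using (2) gives $\operatorname{tr}G'\le d$. Therefore
$$\sum_i(\sigma_i-1-\log\sigma_i)\le-\log\det G'.$$
If the right side were below $\zeta^2/4$, every $\sigma_i$ would be within $\zeta$ of $1$. Then (13) and (11) would give $\|o'\|\le d\zeta$. The new ellipsoid would contain the centered ball of radius $1-(d+1)\zeta=1-r$. This is impossible, because the new ellipsoid lies in $\mathcal H$ and that ball does not.

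Since $\zeta^{-2}=O(d^8)$, there are $O(d^9\ell)$ rounds. Each has $O(d^3)$ test points, each probed $O(\ell)$ times, and each level adds $O(d^2)$ copies. The total is $O(d^{12}\ell^2)$. ∎
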